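# Convergence Rates of a Fletcher-Reeves Type Conjugate Gradient Method with Wolfe Type Line Search

Claude

*Autonomous unpublished manuscript*

The modified Fletcher-Reeves method is known to converge globally under a Wolfe type line search that requires the decrease $\rho\alpha_k^2\|d_k\|^2$. We ask how fast it converges in the worst case over admissible steps. For convex functions with a minimizer and an $L$-Lipschitz gradient, we prove the dimension-free rate $O(k^{-\rho/(L+\rho)})$. For $L\ge64\rho$, the exponent is sharp up to a constant factor, even for well-conditioned strongly convex functions of four variables. For strictly convex quadratics in two variables, an explicit integral separates linear from power-law convergence and gives the exponent. This exponent is attained from almost every starting point when the eigenvalues are distinct and exceed $2\rho$.

## 1. Introduction

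We study the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

where $f$ has a continuous gradient $g$. A conjugate gradient method generates points

$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$

where $d_k$ combines $g_k=g(x_k)$ with $d_{k-1}$. Zhang, Zhou, and Li [1] modified the Fletcher-Reeves (FR) direction [2] so that $g_k^Td_k=-\|g_k\|^2$ for any step size. Chen and Du [3, Algorithm 1] combined this direction with the Wolfe type line search of [4] and proved that $\liminf\|g_k\|=0$. Like the classical proof for FR [5], their argument yields only $\min_{j\le k}\|g_j\|^2=O(1/\log k)$.

It has long been known that FR can make long sequences of short steps [6, 7]. Das Gupta, Freund, Sun, and Taylor [8] gave worst-case bounds for FR with exact line search on strongly convex functions, but their contraction factors deteriorate as $k$ grows. Polynomial complexity bounds have been obtained by adding accelerated gradient steps [9] or restarts [10]. To our knowledge, no polynomial rate on convex functions has been published for the method of [1, 3].

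Unlike the usual Wolfe conditions, the line search of [3, 4] changes when $f$ is multiplied by a constant. We show that this affects the exponent of convergence.

* On convex functions with a minimizer and an $L$-Lipschitz gradient, every run has error $O(k^{-\rho/(L+\rho)})$ (Theorem 5).
* For every $\kappa>1$ and $L\ge64\rho$, some run on a function of four variables with condition number at most $\kappa$ has error of order $k^{-C(\kappa)\rho/L}$ (Theorem 8).
* On strictly convex quadratics in two variables, the rate is governed by the zero of an explicit integral (Theorem 11). Making such a problem sufficiently *ill-conditioned*, by lowering its smaller eigenvalue, forces every run to converge linearly (Corollary 12).

Section 2 presents the method and proves the rates. Section 3 gives examples and discussions.

## 2. The Method and Its Convergence Rates

We use the Euclidean norm. The notation $A\asymp B$ means that $A/B$ lies between two positive constants. Fix $0<\rho<\sigma<1$. A step $\alpha_k>0$ is *admissible* if

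$$f(x_k+\alpha_kd_k)\le f(x_k)-\rho\alpha_k^2\|d_k\|^2, \tag{3}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge-2\sigma\alpha_k\|d_k\|^2. \tag{4}$$

If $f$ is bounded below and $g_k^Td_k<0$, any minimizer of $f(x_k+\alpha d_k)+\sigma\alpha^2\|d_k\|^2$ over $\alpha\ge0$ is admissible.

**Algorithm 1** (see [3]).

*Step 0.* Choose $x_0$, and put $d_0=-g_0$ and $k=0$. Stop if $g_0=0$.

*Step 1.* Choose an admissible $\alpha_k$ and compute $x_{k+1}$ from (2). Stop if $g_{k+1}=0$.

*Step 2.* With $\beta_{k+1}=-\|g_{k+1}\|^2/g_k^Td_k$, put

$$d_{k+1}=\beta_{k+1}d_k-\Big(1+\beta_{k+1}\frac{g_{k+1}^Td_k}{\|g_{k+1}\|^2}\Big)g_{k+1}. \tag{5}$$

Increase $k$ by one and return to Step 1.

A *run* is any sequence generated in this way. We write

$$G_k=\|g_k\|^2,\qquad u_k=d_k/G_k,\qquad T_k=\|u_k\|^2,\qquad s_k=x_{k+1}-x_k,$$

and we measure the length of a step, the change of slope, and the decrease by

$$h_k=\|s_k\|\|u_k\|,\qquad \omega_k=1+g_{k+1}^Tu_k,\qquad q_k=\frac{T_k\,(f(x_k)-f(x_{k+1}))}{h_k}.$$

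**Lemma 2.** *The runs are exactly the sequences with $u_0=-g_0/G_0$ and $h_k>0$ that satisfy*

$$g_k^Tu_k=-1,\qquad s_k=\frac{h_ku_k}{T_k},\qquad u_{k+1}=u_k-\omega_k\frac{g_{k+1}}{G_{k+1}}, \tag{6}$$

$$q_k\ge\rho h_k,\qquad \omega_k\ge1-2\sigma h_k. \tag{7}$$

*Proof.* Formula (5) gives $g_k^Td_k=-G_k$, so $\beta_{k+1}=G_{k+1}/G_k$. Dividing (5) by $G_{k+1}$ gives (6). Since $\alpha_kG_k=h_k/T_k$, conditions (3) and (4) become (7). These operations are reversible. □

Given a minimizer $x^*$, put

$$\delta_k=f(x_k)-f(x^*),\qquad P_k=\delta_kT_k,\qquad V_k=(x^*-x_k)^Tu_k.$$

**Lemma 3.** *The relations (6) imply*

$$P_{k+1}-P_k=\omega_k(2-\omega_k)\frac{\delta_{k+1}}{G_{k+1}}-q_kh_k, \tag{8}$$

$$V_{k+1}-V_k=\omega_k\frac{(x_{k+1}-x^*)^Tg_{k+1}}{G_{k+1}}-h_k. \tag{9}$$

*Proof.* Taking squared norms in the last equation of (6) gives $T_{k+1}-T_k=\omega_k(2-\omega_k)/G_{k+1}$, which proves (8). Taking its inner product with $x^*-x_{k+1}$ and using $s_k^Tu_k=h_k$ proves (9). □

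**Assumption 1.** The function $f$ is convex and has a minimizer $x^*$, and $g$ is $L$-Lipschitz on $R^n$.

Level sets need not be bounded. Put $\bar q=2\rho/(L+2\rho)$ and $H_k=\sum_{j<k}h_j$.

**Lemma 4.** *Under Assumption 1, every run satisfies*

$$\frac1{L+2\sigma}\le h_k\le\frac1\rho,\qquad q_k\ge\bar q,\qquad P_k\le2V_k+(2-\bar q)H_k. \tag{10}$$

*Proof.* Since $\omega_k=(g_{k+1}-g_k)^Tu_k$, we have $0\le\omega_k\le Lh_k$. Convexity and the descent lemma give $1-Lh_k/2\le q_k\le1$. Combining these inequalities with (7) gives the bounds on $h_k$. It also gives $q_k\ge1-Lq_k/(2\rho)$, that is, $q_k\ge\bar q$.

By convexity, $\delta_k\le(x_k-x^*)^Tg_k$. Hence $P_0\le2V_0$. As $\omega_k\ge0$, Lemma 3 shows that $P_k-2V_k$ increases by at most $(2-q_k)h_k$ in step $k$. Summation completes the proof. □

**Theorem 5.** *Suppose that Assumption 1 holds and $\delta_0>0$. Every run satisfies*

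$$\delta_N\le2\delta_0\Big(1+\frac N{N_0}\Big)^{-\rho/(L+\rho)},\qquad N_0=(L+2\sigma)\Big(\frac{\|x_0-x^*\|^2}{\delta_0}+\frac1\rho\Big). \tag{11}$$

*Proof.* Let $p=\rho/(L+\rho)=\bar q/(2-\bar q)$ and $D_k=\|x_k-x^*\|^2$. We have

$$D_k-D_{k+1}=\frac{h_k}{T_k}(2V_k-h_k),\qquad \frac{h_k}{T_k}\le\frac{\delta_k-\delta_{k+1}}{\bar q}.$$

Multiply the last inequality of (10) by $h_k/T_k$. Since $2-\bar q\ge1$, we obtain

$$h_k\delta_k\le D_k-D_{k+1}+\frac1p(\delta_k-\delta_{k+1})H_{k+1}.$$

Summation by parts gives $\sum_{k<N}(\delta_k-\delta_{k+1})H_{k+1}=\sum_{k<N}h_k\delta_k-H_N\delta_N$. Therefore

$$H_N\delta_N\le pD_0+(1-p)\sum_{k<N}h_k\delta_k. \tag{12}$$

Put $c=D_0/\delta_0+1/\rho$. By (10), $\sum_{k<N} h_k(\delta_k-\delta_{k+1})\le\delta_0/\rho$, so (12) implies

$$(c+H_N)\delta_N\le Y_N:=2c\delta_0+(1-p)\sum_{k<N}h_k\delta_{k+1}.$$

Using this at $N+1$, and then Bernoulli's inequality, we get

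$$\frac{Y_N}{Y_{N+1}}\ge1-\frac{(1-p)h_N}{c+H_{N+1}}\ge\Big(\frac{c+H_N}{c+H_{N+1}}\Big)^{1-p}.$$

Thus $Y_N\le2c\delta_0(1+H_N/c)^{1-p}$, and so $\delta_N\le2\delta_0(1+H_N/c)^{-p}$. Finally, $H_N\ge N/(L+2\sigma)$. □

*Remark 6.* Condition (4) was used only to bound $h_k$ from below. Hence (11) also holds, with another $N_0$, if one backtracks by a fixed factor from $\alpha=1$ until (3) is satisfied. Indeed, $\alpha=1$ gives $h_k\ge1$, and (3) holds whenever $h_k\le2/(L+2\rho)$.

We next show that the exponent has the right order. As in Powell's counterexamples [11], we prescribe the iterates and gradients first and find the function afterwards. The iterates wind around a slowly shrinking torus, which keeps them far enough apart for interpolation.

Identify $R^4$ with $\mathbb C^2$, keeping the real inner product. Given $\eta>0$, choose an irrational $\zeta>1$ with $\zeta^2\le1+\eta^2$. Put $A=\operatorname{diag}(1,\zeta^2)$, $Q(x)=\frac12x^TAx$, and $Q_k=Q(x_k)$.

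**Lemma 7.** *There are absolute constants $\eta_0,c_1,C_1>0$ with the following property. If $0<\eta\le\eta_0$ and $L\ge64\rho$, there are vectors $x_k,g_k,u_k\in R^4$ satisfying (6), with $u_0=-g_0/G_0$ and $h_k>0$, such that*

(a) *$\omega_k\ge1$, $\;Q_k-Q_{k+1}\ge(2\rho/L)\|s_k\|^2$, and $Q_k\asymp k^{-8\rho/(\eta L)}$;*

(b) *the vectors $e_k=g_k-Ax_k$ satisfy $\|e_k\|\le C_1\eta^{1/4}\|s_k\|$;*

(c) *$\|x_j-x_k\|\ge c_1\|s_k\|$ whenever $j\ne k$.*

*Proof.* We define the vectors for $k\ge K$, where $K$ is large. We then extend them backwards to a steepest descent step, and renumber at the end.

*The tail.* Let $p_\infty=8\rho/(\eta L)\le1/(8\eta)$. Fix a smooth nonincreasing function $\tilde p$ that equals $1/(8\eta)$ on $(0,2]$ and $p_\infty$ on $[3,\infty)$, and put $p(t)=\tilde p(t/K)$. Let $y(t)$ be the larger root of

$$(1+\zeta^4)y^2+(1+\zeta^2)\eta(1+p)=2y. \tag{13}$$

For small $\eta$, this root is simple and lies in $(3/4,1)$. Define $r>0$, $\varphi$, and $m$ by

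$$\frac{(r^2)'}{r^2}=-\frac pt,\quad r(K)=1,\qquad \varphi'=\frac y{\sqrt{\eta t}},\quad\varphi(K)=0,\qquad m=\frac{\eta t}{yr^2},$$

and set

$$X(t)=r(t)\big(e^{i\varphi(t)},e^{i\zeta\varphi(t)}\big),\qquad U(t)=m(t)\big(X(t+\tfrac12)-X(t-\tfrac12)\big).$$

For $k\ge K$, let

$$x_k=X(k),\qquad u_k=U(k+\tfrac12),\qquad v_k=u_k-U(k-\tfrac12),\qquad g_k=-\frac{v_k}{v_k^Tu_k}.$$

These vectors satisfy (6) provided that $v_k^Tu_k\neq0$, which we verify below.

In the estimates for the tail, $O$-constants may depend on $\eta$, $\zeta$, and $\rho/L$, but not on $K$. The $j$th derivatives of $y$, $m$, and $X$ are $O(t^{-j})$, $O(mt^{-j})$, and $O(rt^{-j/2})$, respectively. Taylor's formula therefore gives $v_k=(mX')'(k)+O(mr/k^2)$. Since $m\varphi'^2=y/r^2$ and $mr^2\varphi'=\sqrt{\eta t}$, this becomes

$$v_k=-\frac y{r^2}\Big(Ax_k-\frac{\eta}{2y^2}\,i\varphi'A^{1/2}x_k+O(r/k)\Big). \tag{14}$$

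The first two terms in the bracket are orthogonal, so

$$\|v_k\|^2=(1+\zeta^4)y^2r^{-2}(1+O(1/k)).$$

With $\tau=\varphi(t')-\varphi(t)$, we have

$$\|X(t')-X(t)\|^2=2(r(t')-r(t))^2+4r(t)r(t')\Big(\sin^2\frac\tau2+\sin^2\frac{\zeta\tau}2\Big). \tag{15}$$

It follows that $\|U(t)\|^2=(1+\zeta^2)\eta tr^{-2}(1+\epsilon(t))$, where $\epsilon=O(1/t)$ and $\epsilon'=O(1/t^2)$. Using $(tr^{-2})'=(1+p)r^{-2}$ and (13), we find

$$v_k^Tu_k=\tfrac12\big(\|U(k+\tfrac12)\|^2-\|U(k-\tfrac12)\|^2+\|v_k\|^2\big)=yr^{-2}(1+O(1/k)).$$

Since $s_k=i\varphi'A^{1/2}x_k+O(r/k)$, equation (14) now gives $e_k=-\eta s_k/(2y^2)+O(r/k)$. Up to factors $1+O(1/k)$, we also have

$$\|s_k\|^2=\frac{(1+\zeta^2)y^2r^2}{\eta k},\qquad Q_k-Q_{k+1}=\frac{(1+\zeta^2)pr^2}{2k},$$

$$h_k=(1+\zeta^2)y,\qquad \omega_k=\frac{\|v_{k+1}\|^2}{v_{k+1}^Tu_{k+1}}=(1+\zeta^4)y.$$

Thus, for large $K$ and all $k\ge K$,

$$\|e_k\|\le\eta\|s_k\|,\qquad \tfrac12\le h_k\le3,\qquad1\le\omega_k\le3,\qquad T_{k+1}>T_k, \tag{16}$$

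and $Q_k-Q_{k+1}\ge\frac14\eta p(k)\|s_k\|^2$. This proves (a) for the tail. For $K\le k\le2K$, it also gives

$$Q_k-Q_{k+1}\ge\|s_k\|^2/32. \tag{17}$$

Now suppose that $K\le k<j$ and $\|x_j-x_k\|\le\|s_k\|$. Then $r(j)/r(k)=1-O(k^{-1/2})$. As $p\ge p_\infty$, this forces $j-k=O(\sqrt k)$, so $\tau=\varphi(j)-\varphi(k)$ is bounded independently of $K$. By (15), both $e^{i\tau}$ and $e^{i\zeta\tau}$ are $1+O(K^{-1/2})$. Since $\zeta$ is irrational, $\tau\to0$ uniformly as $K\to\infty$. But $\tau\ge\varphi(k+1)-\varphi(k)$, so (15) gives $\|x_j-x_k\|\ge(1-o(1))\|s_k\|$. We may therefore fix $K$ so large that $G_KT_K\ge2$ and

$$\|x_j-x_k\|\ge\tfrac12\|s_k\|\qquad(K\le k<j). \tag{18}$$

*The initial segment.* From now on, all implied constants are absolute. Starting with $k+1=K$, and as long as $1-(G_{k+1}T_{k+1})^{-1}\ge\sqrt\eta$, define

$$u_k=u_{k+1}+\frac{g_{k+1}}{G_{k+1}},\qquad z_k=u_k^TAx_{k+1},\qquad\lambda_k=\frac{u_k^TAu_k}{T_k},\qquad h_k=\frac{1+z_k}{\lambda_k+\eta},$$

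$$s_k=h_ku_k/T_k,\qquad x_k=x_{k+1}-s_k,\qquad g_k=Ax_k-\eta s_k.$$

Negative indices are allowed. Then (6) holds with $\omega_k=1$, and $T_k=T_{k+1}-1/G_{k+1}>0$. Moreover, $|z_k|=|e_{k+1}^Tu_k|\le\eta h_{k+1}$ and $\lambda_k=1+O(\eta^2)$. By induction, $h_k=1+O(\eta)$ and (16) persists. So does (17), because

$$T_k(Q_k-Q_{k+1})=\tfrac12\lambda_kh_k^2-h_kz_k=\tfrac12-\eta+O(\eta^2).$$

If $k+1<K$, expanding $\|Ax_{k+1}\|^2=\|g_{k+1}+\eta s_{k+1}\|^2$ gives

$$\frac{Q_{k+1}}{G_{k+1}}=\frac12-\frac{\eta}{G_{k+1}T_{k+1}}+O(\eta^2).$$

Subtracting the preceding identity, we obtain

$$Q_{k+1}T_{k+1}-Q_kT_k=\eta\Big(1-\frac1{G_{k+1}T_{k+1}}\Big)+O(\eta^2)\ge\tfrac12\eta^{3/2}.$$

Since $Q_kT_k\ge0$, the backward process stops at some index $k_0$. There we replace $g_{k_0}$ by $-u_{k_0}/T_{k_0}$. The squared norm of this change is $(G_{k_0}T_{k_0}-1)/T_{k_0}=O(\sqrt\eta\,\|s_{k_0}\|^2)$. The replacement preserves (6) and makes $u_{k_0}=-g_{k_0}/G_{k_0}$. Thus (a) and (b) hold.

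*Separation.* By (16), $\|s_j\|\le6\|s_k\|$ for $j>k$. In view of (18), it suffices to prove $\|x_j-x_k\|\ge c\|s_k\|$ for $k<K$ and $j>k$. Here $c$ denotes positive absolute constants.

Since $Q_k$ decreases, $\|s_k\|\le3\|x_k\|$. This settles the case $Q_j\le Q_k/2$. Otherwise $j<2K$, and $\|g_l\|\asymp\|x_k\|$ for $k\le l\le j$. By (6) and (16), each step in this range changes $u_l$ by $O(1/\|x_k\|)$.

If $\|u_l-u_k\|\le\|u_k\|$ for all $k\le l<j$, then $s_l^Tu_k\ge0$ for these $l$. Hence $\|x_j-x_k\|\ge\|s_k\|$.

If not, at least $c\|u_k\|\|x_k\|$ steps precede the first violation, and each has length at least $1/(4\|u_k\|)$. By (17), $Q_k-Q_j\ge c\|x_k\|\|s_k\|$. Since also $Q_k-Q_j\le\|Ax_k\|\|x_k-x_j\|$, property (c) follows. □

**Theorem 8.** *For every $\kappa>1$ there is $C(\kappa)>0$ such that the following holds whenever $0<\rho<\sigma<1$ and $L\ge64\rho$. There are an $(L/\kappa)$-strongly convex function on $R^4$ with $L$-Lipschitz gradient and a run of Algorithm 1 for which*

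$$\delta_k\asymp k^{-C(\kappa)\rho/L}.$$

*Proof.* We may assume $\kappa\le4$. Take the vectors of Lemma 7 and put $r_k=c_1\|s_k\|/2$. The open balls with centers $x_k$ and radii $r_k$ are disjoint. None contains the origin, because $x_j\to0$. Define

$$F(x)=Q(x)+\sum_ke_k^T(x-x_k)\Big(1-\frac{\|x-x_k\|^2}{r_k^2}\Big)_+^2 .$$

The $k$th summand is $C^1$. At distance $tr_k$ from $x_k$, with $t<1$, its Hessian has norm at most $(12t-4t^3)\|e_k\|/r_k\le8\|e_k\|/r_k$. The series therefore converges in $C^1$, and the gradient of $F-\frac12\|\cdot\|^2$ has Lipschitz constant $O(\eta^{1/4})$.

Choose $\eta$, depending only on $\kappa$, so that $F$ is $\kappa^{-1/2}$-strongly convex with $\kappa^{1/2}$-Lipschitz gradient. We have $F(x_k)=Q_k$, $\nabla F(x_k)=g_k$, and $\min F=F(0)=0$.

Let $f=\nu F$, where $\nu=L/\sqrt\kappa\ge L/2$. The vectors $x_k$, $\nu g_k$, and $u_k/\nu$ satisfy (6) and the initial condition. Lemma 7(a) gives (3) and $\nabla f(x_{k+1})^Ts_k\ge0$, which implies (4). They form a run, and we take $C(\kappa)=8/\eta$. □

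We now turn to quadratics in the plane. Let

$$f(x)=\tfrac12x^TAx,\qquad A=\operatorname{diag}(a,b),\qquad 0<a<b,\qquad J=ab. \tag{19}$$

Put $\lambda(\psi)=a\cos^2\psi+b\sin^2\psi$ and $\lambda_k=\lambda(\psi_k)$, where $\psi_k$ is the polar angle of $u_k$. Then $\omega_k=\lambda_kh_k$ and $q_k=1-\omega_k/2$. Thus $q_k$ determines the step, and (7) reads

$$q_-(\lambda_k)\le q_k\le q_+(\lambda_k),\qquad q_-(\lambda)=\frac{2\rho}{\lambda+2\rho},\qquad q_+(\lambda)=\frac{\lambda+4\sigma}{2\lambda+4\sigma}. \tag{20}$$

Lemma 3 becomes

$$P_{k+1}-P_k=q_k(V_{k+1}-V_k),\qquad V_{k+1}-V_k=\omega_k\Big(\frac{2\delta_{k+1}}{G_{k+1}}-\frac1{\lambda_k}\Big). \tag{21}$$

With constants depending only on $a,b,\rho,\sigma$, we obtain

$$|P_{k+1}-P_k|\le C,\qquad 1-\frac{\delta_{k+1}}{\delta_k}=\frac{q_kh_k}{P_k}\asymp\frac1{P_k}. \tag{22}$$

Since $2f=g^TA^{-1}g$, we also have

$$2f(x)/\|g(x)\|^2=v^TAv/J\qquad\text{for unit vectors }v\perp g(x). \tag{23}$$

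Writing $\lambda=\lambda(\psi)$, define

$$\Psi(\gamma)=\int_0^{2\pi}M_\gamma(\psi)\,d\psi,\qquad M_\gamma(\psi)=\max_{q_-(\lambda)\le q\le q_+(\lambda)}\frac{q\,(\lambda^2-\gamma J)}{\lambda^{3/2}}. \tag{24}$$

The function $\Psi$ is continuous and strictly decreasing, and $\Psi(a/b)>0>\Psi(b/a)$. From now on, $\gamma$ denotes its unique zero. We call a step *extremal* if $q_k$ attains the maximum defining $M_\gamma(\psi_k)$. The next lemma uses the corrector of classical averaging theory [12].

**Lemma 9.** *For the quadratic (19), there are constants $\bar P$ and $C$ such that the following holds. If (6) and (20) hold and $P_l\ge\bar P$ for $j\le l<k$, then*

$$\log\frac{P_k\delta_k^{\gamma-1}}{P_j\delta_j^{\gamma-1}}\le C+C\sum_{l=j}^{k-1}P_l^{-1/2}\log\frac{\delta_l}{\delta_{l+1}}. \tag{25}$$

*If these steps are extremal, the same bound holds for the absolute value of the left side.*

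*Proof.* Let $P_l$ be large. Since $g_l^Tu_l=-1$ and $G_lT_l\asymp P_l$, the angle between $g_l$ and $u_l$ is $\pi/2+O(P_l^{-1/2})$. Both vectors have relative change $O(P_l^{-1/2})$ in one step. Hence $\chi=\operatorname{sign}\det(g_l,u_l)$ is constant for $j\le l\le k$.

By (23), both $2\delta_l/G_l$ and $2\delta_{l+1}/G_{l+1}$ equal $\lambda_l/J+O(P_l^{-1/2})$. Equation (6) therefore gives

$$\psi_{l+1}-\psi_l=\chi\,\omega_l\sqrt{\frac{\lambda_l}{2JP_l}}+O(P_l^{-1}).$$

From (21) and (22),

$$\begin{aligned}\log\frac{P_{l+1}\delta_{l+1}^{\gamma-1}}{P_l\delta_l^{\gamma-1}}&=\frac{q_l\omega_l}{P_l}\Big(\frac{\lambda_l}J-\frac\gamma{\lambda_l}\Big)+O(P_l^{-3/2})\\&=\sqrt{\frac2{JP_l}}\;\frac{q_l(\lambda_l^2-\gamma J)}{\lambda_l^{3/2}}\,|\psi_{l+1}-\psi_l|+O(P_l^{-3/2}).\end{aligned}$$

Since $\Psi(\gamma)=0$, the function $\Phi(\psi)=\int_0^\psi M_\gamma$ is periodic. Its derivative is Lipschitz. Put

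$$Z_l=\log(P_l\delta_l^{\gamma-1})-\chi\sqrt{2/(JP_l)}\;\Phi(\psi_l).$$

As $P_{l+1}^{-1/2}-P_l^{-1/2}=O(P_l^{-3/2})$, we get $Z_{l+1}-Z_l\le CP_l^{-3/2}$. For an extremal step, we get $|Z_{l+1}-Z_l|\le CP_l^{-3/2}$. Now sum over $l$ and use $1/P_l\le C\log(\delta_l/\delta_{l+1})$. □

**Lemma 10.** *Let $a>2\rho$. Suppose that $x_0\neq0$ is not an eigenvector of $A$ and that $\lambda_0\ne\sqrt J$. Then finite runs from $x_0$ reach arbitrarily large values of $P_k$.*

*Proof.* By (20), all values of $q$ in a fixed neighborhood of $1/2$ are admissible in every direction. The value $q=1/2$ is the exact line search. Put $E_k=P_k-V_k/2$. Then $E_0=0$, and (21) gives

$$E_{k+1}-E_k=(q_k-\tfrac12)(V_{k+1}-V_k).$$

A step can reach the origin only if $u_k=-x_k/(2\delta_k)$, which implies $E_k=0$. So it cannot do so when $E_k>0$. Nor can it do so at $k=0$, as $x_0$ is not an eigenvector.

For an exact step, (21) and (23) give $V_{k+1}-V_k=\lambda_k/J-1/\lambda_k$. Hence, if $\lambda_k\ne\sqrt J$, some $q_k$ near $1/2$ strictly increases $E$. In particular, we can make $E_1>0$.

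Suppose that an exact step has $\lambda_k=\lambda_{k+1}=\sqrt J$. In the orthonormal basis along $u_k$ and $g_{k+1}$, the matrix $A$ has the form

$$\begin{pmatrix}\sqrt J&\xi\\ \xi&\sqrt J+\xi^2/\sqrt J\end{pmatrix},\qquad \xi\ne0.$$

The equation $\lambda_{k+1}=\sqrt J$ then gives $t:=\|u_k\|\|g_{k+1}\|=\xi/(2\sqrt J)$. Consequently,

$$E_k=E_{k+1}=\delta_{k+1}T_k+\tfrac12x_{k+1}^Tu_k=\frac{t^2}{2\sqrt J}-\frac{\xi t}{2J}=-\frac{\xi^2}{8J^{3/2}}<0.$$

It follows that from any state $(x,u)$ with $u^TAx=-1$ and $E>0$, at most two steps with $q$ near $1/2$ strictly increase $E$.

Assume that the supremum $E^*>0$ of $E$ over reachable states is finite. The scaling $(x,u)\mapsto(cx,u/c)$ preserves $E$ and commutes with the steps, so we may normalize $f(x)=1$. Since $|V|\le C\sqrt P$, there is a limit of normalized reachable states with $E=E^*$. At most two steps take this limit state to $E>E^*$. By continuity, the same values of $q$ do so for nearby reachable states, a contradiction. Thus $E$, and hence $P$, is unbounded. □

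**Theorem 11.** *Apply Algorithm 1 to the quadratic (19), and let $\gamma$ be the zero of (24).*

(i) *If $\gamma<1$, there is $\vartheta<1$ such that every run satisfies $\delta_{k+1}\le\vartheta\delta_k$ for all $k$.*

(ii) *If $\gamma=1$, every run satisfies $\delta_k=O(k^{-p})$ for every $p>0$.*

(iii) *If $\gamma>1$, there is $C$ such that every run satisfies $\delta_k\le C\delta_0k^{-1/(\gamma-1)}$ for $k\ge1$.*

(iv) *Let $\gamma>1$. If $a>2\rho$, every $x_0$ outside four lines through the origin starts a run with $\delta_k\asymp k^{-1/(\gamma-1)}$. If $a\le2\rho$, such a run exists for a smooth, possibly nonconvex, function that differs from (19) only in a small disc around its starting point.*

*Proof.* By scaling $x$, assume $\delta_0=1$. Note that $P_0=\delta_0/G_0\le1/(2a)$. Let $P^*>\max\{\bar P,1/(2a)\}$ be so large that $P_l\ge P^*$ implies $\delta_{l+1}\ge\delta_l/2$. Over any set of such indices,

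$$\sum_l\delta_l^\varepsilon\log\frac{\delta_l}{\delta_{l+1}}\le2^\varepsilon\int_0^1t^{\varepsilon-1}dt<\infty\qquad(\varepsilon>0). \tag{26}$$

(i) Enlarge $P^*$ so that $C/\sqrt{P^*}\le1-\gamma$, with $C$ from (25). Each maximal block of indices with $P_l\ge P^*$ begins with a bounded value of $P$, by (22). By (25), $P$ stays uniformly bounded within the block. Now (22) proves the claim.

(ii) If $C/\sqrt{P^*}\le1/p$, the same argument gives $P_k=O(\delta_k^{-1/p})$. By (22), $\delta_k^{-1/p}$ increases by at least a positive constant in each step.

(iii) Consider a maximal block on which $P_l\ge P^*\delta_l^{1-\gamma}$. At its first index, $P_l\delta_l^{\gamma-1}$ is bounded, by (22). The sum in (25) is bounded, by (26). Hence $P_k\le C\delta_k^{1-\gamma}$ for all $k$. By (22), $\delta_k^{1-\gamma}$ increases by at least a positive constant in each step.

(iv) Enlarge $P^*$ so that $C/\sqrt{P^*}\le(\gamma-1)/2$. Suppose that a run reaches $P_j\ge e^CP^*$, and take extremal steps from then on. Lemma 9 and induction give

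$$P_k\ge P^*(\delta_j/\delta_k)^{(\gamma-1)/2}\qquad(k\ge j).$$

The sum in (25) is then bounded by (26), so $P_k\asymp\delta_k^{1-\gamma}$. By (22), $\delta_{k+1}^{1-\gamma}-\delta_k^{1-\gamma}\asymp1$, which is the asserted rate. If $a>2\rho$, Lemma 10 supplies the required $P_j$.

If $a\le2\rho$, choose $x_1\ne0$ and a unit vector $v\perp Ax_1$, and put $x_0=x_1-v$. Then $x_0$ lies outside the sublevel set of the quadratic through $x_1$. Add a nonnegative smooth function, supported in a small disc around $x_0$ that misses this set, so that $f(x_0)\ge f(x_1)+\rho$ and $g_0=-\varepsilon v$. The step to $x_1$ is admissible, and $T_1\ge\varepsilon^{-2}$. For small $\varepsilon>0$, the preceding argument applies with $j=1$. □

## 3. Examples and Discussions

The following corollary shows that both the linear regime and the power-law regime occur.

**Corollary 12.** *For the quadratic (19), one has $\gamma>1$ if $a(b+4\sigma)\ge2\rho b$, and in particular if $a\ge2\rho$ or $b/a\le2\sigma/\rho$. For each fixed $b$, one has $\gamma<1$ for all sufficiently small $a$.*

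*Proof.* On $[0,\pi/2]$, the function $v=(a+b-\lambda-J/\lambda)^{1/2}$ satisfies $dv/d\psi=-(\lambda^2-J)\lambda^{-3/2}$. It rises from $0$ to $\sqrt b-\sqrt a$ and then returns to $0$. It takes equal values at $\lambda$ and $J/\lambda$. If $\Lambda(v)\in[\sqrt J,b]$ is the larger of these two numbers, then

$$\Psi(1)=4\int_0^{\sqrt b-\sqrt a}\big[q_+(\Lambda)-q_-(J/\Lambda)\big]\,dv.$$

The integrand is positive exactly when $J+4\sigma J/\Lambda>2\rho\Lambda$. Under the first hypothesis, this holds for all $\Lambda<b$, so $\Psi(1)>0$. As $a\to0$, dominated convergence gives

$$\Psi(1)\to4\int_0^{\sqrt b}\big[q_+(b-v^2)-1\big]\,dv<0.$$

Since $\Psi$ is decreasing, both claims follow. □

For example, let $\rho<1/2$ and $A=\operatorname{diag}(a,1)$. For every $a\in(2\rho,1)$, almost every starting point admits a sublinear run. For all sufficiently small $a$, every run converges linearly. The reason is visible in (20): along directions of small curvature, the line search forces $q_k$ to be close to $1$. By (21), $P_k$ then loses more along the flat sides of the level curves than it can gain at their tips.

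In any dimension, a positive definite quadratic with two distinct eigenvalues above $2\rho$ has sublinear runs, since one can start in the corresponding invariant plane.

*Discussion 1.* Multiplying $f$ by a constant has the same effect on the iterates as dividing $\rho$ and $\sigma$ by it. For $n\ge4$ and $L\ge64\rho$, Theorems 5 and 8 show that the worst-case exponent under Assumption 1 lies between two absolute multiples of $\rho/L$. The exponent thus depends on the units of $f$, and a very small $\rho$ carries a real worst-case cost.

*Discussion 2.* For the Polak-Ribière type Algorithm 12 of [3], estimate (44) there bounds $\|d_k\|/\|g_k\|$ on convex functions. With (3) and (4), this gives a decrease of at least $c\|g_k\|^2$ per step, and hence linear convergence under strong convexity. By Theorem 8, Algorithm 1 has no such guarantee, although the convergence theorems of [3] reach the same conclusion for both methods.

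*Discussion 3.* Our lower bounds concern the worst admissible steps, and a particular line search routine may do better. The function in Theorem 8 has a Lipschitz gradient but is not $C^2$. We have not determined the best constant in the exponent for convex functions, its order for $n=2,3$, or the exact exponent for quadratics with $n\ge3$.
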